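\documentclass[10pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Minimax Discriminant Analysis with Mixed Variables\\ and No Sparsity in the Binary Part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the location model for mixed data, $p$ continuous variables are Gaussian given the class and $d$ binary variables. We ask how many observations a classifier needs when the means and the covariance matrix contain all interactions of the binary variables up to order $k$, none of which is assumed to vanish. The parameters are bounded over the $2^d$ cells, and the discriminant direction uses $s$ continuous variables. For $d\ge n$ binary variables that are independent within each class, the minimax excess misclassification rate has exact order
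\[
\min\big\{1,\ s\,n^{-1/(k+1)}+\sqrt{s\log d/n}+s\log(ep/s)/n\big\}.
\]
If the $s$ variables may change from cell to cell, the same holds up to a power of the logarithm of this rate. For $k=1$ and arbitrary cell probabilities, the exact order has $\sqrt{s^3/n}$ as its first term. Dependence among the binary variables thus raises the cost from $s^2$ to $s^3$ observations, even when the means and the cell probabilities are known. The main tool is a junta theorem for matrix polynomials in which the number of retained variables is linear in the size of the matrix.
\end{abstract}

\section{Introduction}

Suppose that subjects are to be classified from many continuous and many binary measurements, such as gene expression levels and mutation indicators. Each binary variable may shift the means of the continuous ones and alter their covariances. It is usual to assume that only a few binary variables do so. We study what happens without this assumption.

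Two small examples suggest what to expect. Code the binary variables as $u_i=\pm1$. If a single continuous variable has variance $\sigma_0+\sum_i\sigma_iu_i$, then positivity in every cell forces $\sum_{i\geq 1}|\sigma_i|<\sigma_0$. Only boundedly many effects can be large. With $s$ continuous variables there is more room. For disjoint sets $J_1,\dots,J_s$ of size $t$, consider the mean vector
\begin{equation}\label{example}
f_j(u)=\frac1{t\sqrt s}\sum_{i\in J_j}u_i,\qquad j=1,\dots,s.
\end{equation}
It has length at most one in every cell, and its total variance under the uniform law is $1/t$. So order $s$ binary variables can matter, and the variation fades when many more share it. We show that this is the general situation, for covariance matrices as well as for means, and we determine its statistical cost.

\smallskip\noindent
\textbf{The setup}. We observe $n$ independent copies of $(Z,U,L)$, with $Z\in\R^p$, $U\in\{-1,1\}^d$ and class label $L\in\{1,2\}$. As in Jiang, Leng, Wang, Yang and Yu \cite{JLWYY},
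\[
Z\mid (U=u,L=\ell)\sim N(\mu_\ell(u),\Sigma(u)),\qquad
\eta(u)=\log\frac{P(L=1\mid U=u)}{P(L=2\mid U=u)} .
\]
Put $\delta=\mu_1-\mu_2$, $\bar\mu=(\mu_1+\mu_2)/2$ and $\beta=\Sigma^{-1}\delta$. The posterior probability of class 1 is $\psi(D)$, where $\psi(t)=1/(1+e^{-t})$ and
\begin{equation}\label{bayes}
D(z,u)=\beta(u)^\top\{z-\bar\mu(u)\}+\eta(u).
\end{equation}
The excess risk of a classifier is its misclassification rate minus that of the Bayes rule, which chooses class 1 when $D>0$.

\smallskip\noindent
\textbf{A low-order location model}. The theory in \cite{JLWYY} bounds the eigenvalues of $\Sigma(u)$ in all cells, takes $\eta$ affine, and lets $\beta(u)$ be sparse with a support that may depend on $u$. Its discussion section suggests linear models for the means and the covariance as an alternative to kernel smoothing. We let $\mu_1,\mu_2,\Sigma$ be polynomials in $u$ of any fixed degree $k$. There are of order $p^2d^k$ coefficients, and $\beta$ is a rational function of $u$. Our question is how much the bounds across cells, normally viewed as regularity conditions, can do in place of sparsity in $u$.

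\smallskip\noindent
\textbf{Our contributions}. We find the minimax excess risk when $d\ge n$. In particular, it tends to zero if and only if the quantity in the following table is $o(n)$.
\begin{center}
\begin{tabular}{llll}
\hline
Law of $U$ in each class & Order & Support of $\beta(u)$ & Sample size\\
\hline
independent coordinates & any $k$ & fixed or varying & $s^{k+1}+s\log(pd)$\\
arbitrary & $k=1$ & fixed & $s^{3}+s\log(pd)$\\
\hline
\end{tabular}
\end{center}
For a fixed support, the upper and lower bounds on the risk agree up to constants. The first row rests on a structural result. A $p\times p$ matrix polynomial that is bounded in operator norm acts on all low-degree vector functions, up to squared error $\varepsilon$, as if it depended on $O(p/\varepsilon)$ binary variables. This number is optimal.

\smallskip\noindent
\textbf{Prior work}. The location model goes back to \cite{OT}, and \cite{Krz} used it for classification with low-order models for the cell means. Without binary variables, the minimax excess risk of sparse linear discriminant analysis is $s\log p/n$ \cite{CZ}, which accounts for the last term of our rates. A covariate of fixed dimension is treated in \cite{JCL}. The closest work is \cite{JLWYY}, which gives an upper bound on a Hamming ball of cells for a nonparametric model. That bound contains a smoothing bias that is assumed to vanish, and no lower bound is given. Covariance matrices that are linear in many covariates are estimated in \cite{KZ}, assuming that few covariates and few entries are active.

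For scalar functions, it is known that boundedness can replace sparsity. A bounded polynomial of low degree is close to a junta, that is, a function of few variables \cite{DFKO}. Eskenazis and Ivanisvili \cite{EI} used the Bohnenblust--Hille inequality to learn it to squared error $\varepsilon$ from $O(\varepsilon^{-k-1}\log d)$ uniform samples. See \cite{EIS,Iv} for later developments and \cite{DS} for vector-valued forms of that inequality. Learning the $s^2$ relevant covariance entries in this way and adding their errors calls for $s^{2k+2}\log d$ observations, even when the support is known. We obtain half this exponent and prove that it is optimal. Our proofs borrow Maurey's factorization argument \cite{Mau} and his sampling argument \cite{Pis}. The block matrix in Section \ref{sec:junta} is related to the matrix flattenings of \cite{HP}.

\smallskip\noindent
\textbf{Content of the paper}. Section 2 defines the classifiers, Section 3 states the results and Section 4 discusses their limits. The proofs are in Section 5.

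\section{Low-Order Location Model: Estimation}\label{sec:est}

Both classifiers use $k$, $s$ and the constant $M$ in the conditions of Section \ref{sec:theory}. We write $|\cdot|$ for the Euclidean norm and set $u_0=1$.

\subsection{Independent binary variables}\label{sec:est1}

Let $\tilde Z=(1,Z^\top)^\top$, with coordinates $0,\dots,p$. Its conditional second moment in class $\ell$ is
\[
\Gamma_\ell(u)=\begin{pmatrix}1&\mu_\ell(u)^\top\\ \mu_\ell(u)&\Sigma(u)+\mu_\ell(u)\mu_\ell(u)^\top\end{pmatrix}.
\]
Put $m=\lfloor\min\{n^{1/(k+1)},\sqrt{sn/\log d}\}\rfloor$. Take $S\subset\{1,\dots,p\}$ with $|S|\le2s$ and $J\subset\{1,\dots,d\}$ with $|J|\le m$. Let $\mathcal V_{S,J}$ be the space of $\R^{p+1}$-valued polynomials in $u_J$ of degree at most $k$ whose entries vanish outside $\bar S=S\cup\{0\}$. Split the sample of each class into halves.

\begin{enumerate}
\item From the first half, estimate each $P(U_i=1\mid L=\ell)$ by its frequency, truncated to $[1/M,1-1/M]$. Let $\hat\E_\ell$ be expectation under the resulting product law.
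\item For each $(S,J)$, take a $1/4$-net of the unit sphere of $\mathcal V_{S,J}$ in the norm $(\hat\E_\ell|v|^2)^{1/2}$, with at most $9^{\dim\mathcal V_{S,J}}$ points. Let $\mathcal N_\ell$ consist of all pairs $(v,w)$ from a common net. Divide the second half into $\lceil8\log(n|\mathcal N_\ell|)\rceil$ equal blocks. Let $\hat T_\ell(v,w)$ be the median of the block averages of $(v(U)^\top\tilde Z)(w(U)^\top\tilde Z)$.
\item Among the triples $(\mu_1,\mu_2,\Sigma)$ allowed by the conditions, let $(\hat\mu_1,\hat\mu_2,\hat\Sigma)$ minimize
\[
\max_{\ell=1,2}\ \max_{(v,w)\in\mathcal N_\ell}\big|\hat\E_\ell\, v^\top\Gamma_\ell w-\hat T_\ell(v,w)\big|.
\]
\end{enumerate}

As in \cite{JLWYY}, the intercept is estimated from $(U,L)$ alone. Let $m'=\lceil\sqrt{n/\log d}\rceil$. Among the averages of $m'$ functions from $\{\pm Mu_i:0\le i\le d\}$, repetitions allowed, choose $\hat\eta$ so that $\psi(\hat\eta)$ is a least squares fit to $I\{L=1\}$. Substituting the estimates in \eqref{bayes} gives the score $\hat D$.

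\subsection{Arbitrary cell probabilities}\label{sec:est2}

Let $k=1$ and $m=\lceil\{sn/(s^2+\log d)\}^{1/2}\rceil$. An \emph{atom} consists of a symmetric $s\times s$ matrix, two $s$-vectors and a scalar. All its entries are integers, and their total Euclidean norm is at most $C_0s$, where $C_0=C_0(M)$ is a large constant. A set $S$ of size $s$, indices $i_1,\dots,i_m\in\{0,\dots,d\}$ and atoms $\Xi_1,\dots,\Xi_m$ define candidate parameters for $Z_S$:
\begin{equation}\label{atoms}
(\tilde\Sigma,\tilde\mu_1,\tilde\mu_2,\tilde\eta)(u)=\frac1m\sum_{t=1}^m u_{i_t}\Xi_t,
\qquad \tilde\beta=\tilde\Sigma^\dagger(\tilde\mu_1-\tilde\mu_2).
\end{equation}
Here $\dagger$ inverts the eigenvalues that are at least $1/(2M)$ and replaces the others by zero. Each candidate gives a score through \eqref{bayes}. From this finite list, choose $\hat D$ so that $\psi(\hat D)$ is a least squares fit to $I\{L=1\}$.

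\section{Theoretical Results}\label{sec:theory}

Fix $k\ge1$ and $M\ge4$. The positive constants $c,C,n_0$ and those implicit in $\asymp$ depend only on $k$ and $M$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|v\|_q=(\E|v|^q)^{1/q}$. The degree of a function on the cube is that of its multilinear expansion. We use the following conditions.

\begin{itemize}
\item[(A1)] The entries of $\mu_1,\mu_2,\Sigma$ have degree at most $k$, and $\eta$ has degree at most one.
\item[(A2)] In every cell, $M^{-1}I\preceq\Sigma(u)\preceq MI$, $|\mu_\ell(u)|\le M$, $|\delta(u)|\ge M^{-1}$ and $|\eta(u)|\le M$.
\item[(A3)] One set of $s$ coordinates contains the support of $\beta(u)$ for every $u$.
\item[(A3$'$)] For every $u$, the vector $\beta(u)$ has at most $s$ nonzero entries.
\item[(A4)] Given $L$, the $U_i$ are independent, and $1/M\le P(U_i=1\mid L)\le1-1/M$.
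\end{itemize}

The eigenvalue bound in (A2) is that of Condition (C4) in \cite{JLWYY}. Our Euclidean bound on the means is stronger than the coordinatewise bound used there, and our bound on $\eta$ takes the place of its sparsity. The choice $s=p$ removes all sparsity.

\subsection{A junta theorem for matrix polynomials}

\begin{theorem}\label{thm:junta}
Let the $U_i$ be independent with $1/M\le P(U_i=1)\le1-1/M$. Let $G$ be a symmetric $p\times p$ matrix function of degree at most $k$, with $\|G(u)\|\le1$ in every cell. For each integer $m\ge1$ there is a set $J$ with $|J|\le m$ such that $R=G-\E(G\mid U_J)$ has the following properties.
\begin{itemize}
\item[(i)] For every $K$ and every $\R^p$-valued $w$ of degree at most $K$,
\[
\|Rw\|_2^2\le C(K+1)^{2k}\,\frac pm\,\|w\|_2^2 .
\]
\item[(ii)] $\E\|R(U)\|^2\le C(p/m)\log^{2k}(2p)$.
\end{itemize}
\end{theorem}

The factor $p/m$ is optimal for $m\ge p\ge2$. To see this, take $f$ from \eqref{example} with $s=p-1$ and $t=\lceil2m/s\rceil$, let $U$ be uniform, and put $G=\big(\begin{smallmatrix}0&f^\top\\ f&0\end{smallmatrix}\big)$. Every $J$ misses at least half of the $st$ variables. Hence $\|Rw\|_2^2\ge1/(2t)\asymp p/m$ when $w$ is the first basis vector.

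It matters that the bound in (i) grows only polynomially in $K$. The direction $\beta$ need not have low degree, but its components of degree $K$ decay geometrically.

\subsection{Misclassification rate with independent binary variables}

From now on $2\le s\le p$ and $d\ge n\ge n_0$. The minimax risk $\mathcal R_n$ is the infimum, over all classifiers built from the sample, of the largest expected excess risk among the models that satisfy the stated conditions. Let
\[
r=\min\Big\{1,\ \frac{s}{n^{1/(k+1)}}+\sqrt{\frac{s\log d}{n}}+\frac{s\log(ep/s)}n\Big\}.
\]

\begin{theorem}\label{thm:ind}
Assume (A1), (A2) and (A4).
\begin{itemize}
\item[(i)] Under (A3), $\mathcal R_n\asymp r$.
\item[(ii)] Under (A3$'$), $cr\le\mathcal R_n\le Cr\log^{8k}(e/r)$.
\end{itemize}
\end{theorem}

The classifier of Section \ref{sec:est1} attains the upper bounds whenever $r$ is below a small constant, and otherwise they are trivial. The extra factor in (ii) depends only on $r$. So letting the support vary over the cells does not move the threshold for consistency.

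\subsection{Misclassification rate with arbitrary cell probabilities}

\begin{theorem}\label{thm:dep}
Let $k=1$ and assume (A1), (A2) and (A3), with no further condition on the law of $U$. Then
\[
\mathcal R_n\asymp\min\Big\{1,\ \sqrt{\frac{s^3}{n}}+\sqrt{\frac{s\log d}{n}}+\frac{s\log(ep/s)}n\Big\}.
\]
The lower bound $c\min\{1,\sqrt{s^3/n}\}$ holds even in a submodel where only $\Sigma$ is unknown, every cell has probability at least $2^{-d-1}$, and $\operatorname{Var}(U)\succeq I/2$.
\end{theorem}

The classifier of Section \ref{sec:est2} attains this rate. For $s^2\ll n\ll s^3$ and $s\log(pd)\ll n$, the Bayes risk can therefore be approached with independent binary variables, but not with general ones. The reason is that a bounded affine covariance can give each of $s^2$ well-separated cells its own rank-one perturbation. Each perturbation takes about $s$ observations to learn, and a dependent law can put much of its mass on these cells.

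The restriction to $k=1$ is needed. For $k\ge2$, an elementary example at the end of Section \ref{sec:lower} shows that $\mathcal R_n\asymp1$ without (A4).

\section{Discussion}

Once a low-order location model is required to be bounded in every cell, the number of binary variables enters the classification risk only through its logarithm. The polynomial cost is set by the number of relevant continuous variables, the order of interaction and the dependence among the binary variables.

Our classifiers involve exhaustive searches, and we do not know whether the same rates can be reached in polynomial time. We also leave open whether the logarithm in Theorem \ref{thm:ind}(ii) is necessary, and whether Theorem \ref{thm:dep} extends to varying supports. Finally, it would be useful to know which forms of weak dependence preserve the exponent $2$ when $k=1$.

\section{Appendix: Technical Lemmas and Proofs}

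\subsection{Preliminaries}

We use four standard facts.
\begin{itemize}
\item[(F1)] Under a product law with marginal probabilities in $[1/M,1-1/M]$, a scalar polynomial of bounded degree satisfies $\|f\|_4\le C\|f\|_2$ and $\|f\|_2\le C\|f\|_1$ \cite[Chapters 9--10]{OD}. The first inequality extends to vector-valued $f$ by Minkowski's inequality.
\item[(F2)] If a multilinear $f$ of degree at most $k$ satisfies $|f|\le1$ on $[-a,a]^d$, then $|\nabla f|_1\le C(a,b,k)$ on $[-b,b]^d$; compare \cite{FHKL}. Indeed, restriction to lines through the origin bounds $f$ on $[-b-1,b+1]^d$. Then apply Markov's derivative inequality to $t\mapsto f(y+t\operatorname{sign}\nabla f(y))$.
\item[(F3)] Suppose that the responses and $N$ candidate functions take values in $[0,1]$, and let $f^*$ be the regression function. The least squares choice $\hat f$ satisfies $\E\|\hat f-f^*\|_2^2\le C\{\min_f\|f-f^*\|_2^2+\log(2N)/n\}$ \cite[Chapter 7]{GKKW}.
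\item[(F4)] The median of $b$ independent averages, each of $j$ independent copies of a variable with variance $\sigma^2$, is within $2\sigma/\sqrt j$ of the mean with probability at least $1-e^{-b/8}$ \cite{LM}.
\end{itemize}

\begin{lemma}\label{lem:risk}
Under (A2), the excess risk of any score $\hat D$ that is affine in $z$ is at most $C\|\psi(\hat D)-\psi(D)\|_2^2$. In particular it is at most $C\|\hat D-D\|_2^2$.
\end{lemma}

\begin{proof}
The excess risk is at most $\E[\min(1,|D|)\,I\{|D|\le|\hat D-D|\}]$. Condition on $(U,L)$. Then $(D,\hat D)$ is Gaussian, and $D$ has bounded mean and variance in $[c,C]$. Let $\tau^2$ be the conditional second moment of $\hat D-D$. Write $\hat D-D=aD+V$ with $V$ independent of $D$, so that $|a|\le C\tau$ and $\E V^2\le C\tau^2$. If $\tau$ is small, the event above implies $|D|\le2|V|$. Since $D$ has a bounded density, the conditional contribution is at most $C\min(1,\tau^2)$ in all cases.

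By the Paley--Zygmund inequality, $|\hat D-D|\ge\tau/2$ with probability at least $3/16$. Also $|D|\le C$ with probability at least $15/16$. When both hold, $|\psi(\hat D)-\psi(D)|\ge c\min(1,\tau)$. Averaging over $(U,L)$ completes the proof.
\end{proof}

The next lemma is a finite-dimensional form of the factorization in \cite{Mau}. We use the convention $0/0=0$.

\begin{lemma}\label{lem:weights}
Let the $Q_i$ be finitely many positive semidefinite matrices. Suppose that $\sum_i(\tr Q_iX)^{1/2}\le a$ for every positive semidefinite $X$ of trace one. Then $\sum_iQ_i/\omega_i\preceq a^2I$ for some probability vector $\omega$.
\end{lemma}

\begin{proof}
Discard the zero matrices. Let $X$ maximize the sum, and put $a_i=(\tr Q_iX)^{1/2}$. Every $a_i$ is positive, since otherwise a step of size $t$ towards the normalized identity would gain order $\sqrt t$ and lose $O(t)$. For a unit vector $y$, the derivative at $X$ towards $yy^\top$ is nonpositive. This says that $\sum_iy^\top Q_iy/a_i\le\sum_ia_i$. Take $\omega_i=a_i/\sum_ja_j$.
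\end{proof}

\subsection{Proof of Theorem \ref{thm:junta}}\label{sec:junta}

Let $\phi_i$ be $u_i$ standardized to mean zero and variance one, and let $\gamma_i=\E\phi_i^3$, so that $|\gamma_i|\le C$. Write $\phi_A$, $\gamma_A$ and $y^A$ for products over $i\in A$. Expand every function as $f=\sum_Af_A\phi_A$, and define
\[
\partial_Ff=\sum_{A\supset F}f_A\phi_{A\setminus F},\qquad
f^x=\sum_{|A|\le k}\partial_Af(x)\,\phi_A .
\]
For a matrix function $R$, let $[R]$ be the supremum of $|\E\,v^\top Rw|$ over $v,w$ of degree at most $k$ with $\|v\|_2,\|w\|_2\le1$. Define also the bilinear form
\[
H_R(v,w)=\sum_{A,B}\gamma_{A\cap B}\,v_A^\top R_{A\cup B}\,w_B,
\]
and let $\|H_R\|$ be its norm on $L^2\times L^2$.

\begin{lemma}\label{lem:H}
Let $R$ have degree at most $k$, and let $x$ have the law of $U$. For all $v,w$,
\begin{equation}\label{identity}
\E\,v^\top Rw=\E_xH_R(v^x,w^x).
\end{equation}
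Moreover $\|H_R\|\le2^k[R]$. If $w$ has degree at most $K$, then $\|Rw\|_2\le(K+k+1)^k\|H_R\|\,\|w\|_2$.
\end{lemma}

\begin{proof}
Only sets of size at most $k$ contribute to $H_R$, so the restriction $|A|\le k$ in $v^x,w^x$ may be dropped. In that form we prove \eqref{identity} for every $R$, together with
\begin{equation}\label{inverse}
H_R(v,w)=\sum_F(-1)^{|F|}\,\E\,(\partial_Fv)^\top R\,\partial_Fw .
\end{equation}
All four expressions are trilinear, and they factor over coordinates when $v,R,w$ are scalar monomials. It therefore suffices to take $d=1$. Both identities then follow from
\[
H_R(v,w)=R_0v_0w_0+R_1(v_1w_0+v_0w_1+\gamma v_1w_1),\qquad \E\,vRw=H_R(v,w)+R_0v_1w_1 .
\]

To bound $\|H_R\|$ we may assume that $v,w$ have degree at most $k$. Then $\sum_F\|\partial_Fv\|_2^2\le2^k\|v\|_2^2$, and \eqref{inverse} gives the bound. Finally, if $v$ has degree at most $K'$, then $\E_x\|v^x\|_2^2\le(K'+1)^k\|v\|_2^2$. Apply \eqref{identity} with $v=Rw$ and $K'=K+k$.
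\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:junta}]
Regard $H=H_G$ as a symmetric operator on arrays $Y=(Y_B)_{|B|\le k}$ with $Y_B\in\R^p$. Define positive semidefinite $Q_i$ by
\[
Y^\top Q_iY=\sum_{A\ni i}|(HY)_A|^2 .
\]
We first verify the hypothesis of Lemma \ref{lem:weights} with $a=C\sqrt p$.

Put $\tilde G(y)=\sum_FG_Fy^F$ and $\tilde Y(y)=\sum_BY_By^B$. The two values of $\phi_i$ have opposite signs and modulus at least $M^{-1/2}$. By multilinearity, $\|\tilde G\|\le1$ on $[-M^{-1/2},M^{-1/2}]^d$. Let $z$ be a uniform sign vector, and for $x\in\R^d$ set $\zeta_i=x_i+(1+\gamma_ix_i)z_i$. The mean $\E_z\zeta^Fz^B$ vanishes unless $B\subset F$, and in that case it equals
\[
x^{F\setminus B}\prod_{i\in B}(1+\gamma_ix_i)=\sum_{A:\,A\cup B=F}\gamma_{A\cap B}\,x^A .
\]
Hence $\sum_A(HY)_Ax^A=\E_z\tilde G(\zeta)\tilde Y(z)$. Differentiate in $x_i$ and take the inner product with $\xi\in\R^p$:
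\[
W_i:=\sum_{A\ni i}\xi^\top(HY)_A\,x^{A\setminus\{i\}}
=\E_z\Big[(1+\gamma_iz_i)\,\xi^\top\frac{\partial\tilde G}{\partial y_i}(\zeta)\,\tilde Y(z)\Big].
\]
For a sign vector $x$, (F2) now gives $\sum_i|W_i|\le C|\xi|\,\E_z|\tilde Y(z)|\le C|\xi||Y|$.

Write a positive semidefinite $X$ of trace one as $\sum_\nu Y^\nu(Y^\nu)^\top$. Take $Y=\sum_\nu\sigma_\nu Y^\nu$, and let $\sigma,\xi,x$ be independent uniform sign vectors. Then $W_i$ has degree at most $k+1$ in these signs, and $\E W_i^2=\tr Q_iX$. By (F1),
\[
\sum_i(\tr Q_iX)^{1/2}\le C\,\E\sum_i|W_i|\le C\sqrt p .
\]

Take $\omega$ from Lemma \ref{lem:weights}, and let $J$ index its $m$ largest entries (all of them if $m\ge d$). Then $\omega_i\le1/m$ outside $J$. Let $\Pi$ be the projection that keeps the $Y_B$ with $B\subset J$. We obtain
\[
|(I-\Pi)HY|^2\le\sum_{i\notin J}Y^\top Q_iY\le\frac{Cp}m|Y|^2 .
\]
Since $H_R=H-\Pi H\Pi=(I-\Pi)H+\Pi H(I-\Pi)$ and $H$ is symmetric, $\|H_R\|\le C\sqrt{p/m}$. Lemma \ref{lem:H} gives (i).

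For (ii), apply (i) $j$ times, starting from each basis vector. This yields
\[
\E\|R\|^{2j}\le\E\|R^j\|_F^2\le p\,(Cj^{2k}p/m)^j .
\]
Take $j=\lceil\log(2p)\rceil$ and use Jensen's inequality.
\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{thm:ind}}

We may assume that $r$ is smaller than a suitable constant. Put $\varepsilon=\sqrt r$. The choice of $m$ gives
\begin{equation}\label{budget}
s/m\le2r,\qquad sm^k+m\log d+s\log(ep/s)\le nr .
\end{equation}
Since $|\eta|\le M$, the class probabilities are bounded below, and the two laws of $U$ are within a factor $e^{2M}$ of each other. Let $\Delta_\ell=\hat\mu_\ell-\mu_\ell$ and $R=\hat\Sigma-\Sigma$. Unless stated otherwise, norms of functions of $u$ refer to the law of $U$ in class 2, with the training sample held fixed.

\begin{lemma}\label{lem:moments}
With probability at least $1-C/n$, simultaneously for all $|S|\le2s$,
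\[
\|\Delta_{1,S}\|_2+\|\Delta_{2,S}\|_2+[R_{SS}]\le C\varepsilon .
\]
\end{lemma}

\begin{proof}
Work in class $\ell$ and under its law, and omit $\ell$ from the notation. Let $\theta=\E U$ and $\hat\theta=\hat\E U$. With probability at least $1-C/n$, both halves contain at least $cn$ observations and $|\hat\theta-\theta|_\infty\le C\sqrt{\log d/n}$. On this event, \eqref{budget} shows that the $\chi^2$ divergence between the estimated and true laws of $U_J$ is at most $Cr$ for every $|J|\le m$.

Let $G$ have degree at most $2k$ and $\max_u\|G(u)\|\le C$. We claim that
\begin{equation}\label{change}
|\hat\E\,v^\top Gw-\E\,v^\top Gw|\le C\varepsilon\|v\|_2\|w\|_2,\qquad v,w\in\mathcal V_{S,J}.
\end{equation}
Integrating out $u_{J^c}$ replaces it by $\hat\theta_{J^c}$ or $\theta_{J^c}$ in $G$. By (F2), the two resulting matrices differ by at most $C|\hat\theta-\theta|_\infty\le C\varepsilon$ in norm. Changing the law of $U_J$ costs at most $C\varepsilon\|v\|_4\|w\|_4$, by Cauchy--Schwarz. So (F1) proves \eqref{change}. The case $G=I$ shows that the true and estimated $L^2$ norms are equivalent on $\mathcal V_{S,J}$.

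Each statistic in Step 2 has variance at most $C\|v\|_4^2\|w\|_4^2\le C$, and $\log(n|\mathcal N|)\le Cnr$ by \eqref{budget}. By (F4), with probability at least $1-1/n$, every $\hat T(v,w)$ is within $C\varepsilon$ of $\E\,v^\top\Gamma w$. Suppose that this holds in both classes. By \eqref{change}, the objective in Step 3 is at most $C\varepsilon$ at the true parameters, and hence at the minimizer.

Let $\hat\Gamma$ be built from the minimizer and put $G=\hat\Gamma-\Gamma$. Then $|\hat\E\,v^\top Gw|\le C\varepsilon$ on $\mathcal N$. Passing from the nets to the spheres and using \eqref{change} again, we get for all $S$ and $J$
\begin{equation}\label{local}
|\E\,v^\top Gw|\le C\varepsilon\|v\|_2\|w\|_2,\qquad v,w\in\mathcal V_{S,J}.
\end{equation}

Fix $S$ and apply Theorem \ref{thm:junta}, with degree $2k$, to $G'=G_{\bar S\bar S}$. It gives a set $J$ with
\[
[G'-\E(G'\mid U_J)]\le C\sqrt{s/m}\le C\varepsilon.
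\]
Also $[\E(G'\mid U_J)]\le C\varepsilon$. To see this, fix $u_{J^c}$ in the two test functions, apply \eqref{local}, and average over $u_{J^c}$ with Cauchy--Schwarz. Thus $[G']\le C\varepsilon$.

The test functions $(0,\Delta_S)$ and $(1,0)$ now give $\|\Delta_S\|_2\le C\varepsilon$. Finally, $G_{SS}-R_{SS}=(\hat\mu\hat\mu^\top-\mu\mu^\top)_{SS}$ has norm at most $2M|\Delta_S(u)|$ in cell $u$. H\"older's inequality and (F1) give $[G_{SS}-R_{SS}]\le C\varepsilon$, and so $[R_{SS}]\le C\varepsilon$.
\end{proof}

We now work on the event of Lemma \ref{lem:moments}. The intercept lies in the convex hull of the functions $\pm Mu_i$. Sampling $m'$ of them shows that some candidate is within squared error $M^2/m'$ of $\eta$. All candidates are bounded by $M$, so (F3) gives $\E\|\hat\eta-\eta\|_2^2\le C\sqrt{\log d/n}\le Cr$. Put $b=\hat\beta-\beta$. Then
\[
\hat D-D=b^\top(Z-\bar\mu)-\hat\beta^\top(\Delta_1+\Delta_2)/2+\hat\eta-\eta .
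\]
By Lemma \ref{lem:risk}, it remains to bound $\|b\|_2$ and $\|\hat\beta^\top\Delta_\ell\|_2$. From $\hat\Sigma b=\Delta_1-\Delta_2-R\beta$ we have
\begin{equation}\label{basic}
M^{-1}\|b\|_2^2\le\E\,b^\top(\Delta_1-\Delta_2)-\E\,b^\top R\beta .
\end{equation}

Write $f^{>K}$ for the part of the expansion of $f$ of degree above $K$, and define $f^{=K}$ and $f^{\le K}$ likewise. In the series $\beta=M^{-1}\sum_{j\ge0}(I-\Sigma/M)^j\delta$, the $j$th term has degree at most $k(j+1)$ and norm at most $2(1-M^{-2})^j$. So for some $\rho=\rho(k,M)<1$,
\begin{equation}\label{decay}
\|f^{>K}\|_2\le C\rho^K\qquad(K\ge0)
\end{equation}
holds for $f=\beta$. It holds in the same way for $\hat\beta$, and therefore for $b$ and $\hat\beta^\top\Delta_\ell$.

\begin{proof}[Proof of the upper bound in (i)]
One set $S$ with $|S|\le2s$ supports both $\beta$ and $\hat\beta$. By Lemmas \ref{lem:H} and \ref{lem:moments},
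\[
\|R_{SS}\beta_S\|_2\le C\varepsilon\sum_{K\ge0}(K+k+1)^k\|\beta^{=K}\|_2\le C\varepsilon .
\]
Hence \eqref{basic} gives $\|b\|_2\le C\varepsilon$. Also $\|\hat\beta^\top\Delta_\ell\|_2\le C\|\Delta_{\ell,S}\|_2\le C\varepsilon$. The exceptional event contributes at most $C/n\le Cr$.
\end{proof}

Under (A3$'$) the relevant submatrix depends on the cell, and it could be one on which the error in that cell is unusually large. The next lemma controls this effect.

\begin{lemma}\label{lem:vary}
Let $R$ be a symmetric matrix function of degree at most $k$, with $\max_u\|R(u)\|\le C$ and $[R_{SS}]\le C\varepsilon$ for all $|S|\le2s$. Suppose that $v,w$ satisfy \eqref{decay} and have at most $2s$ nonzero entries in each cell. Then, with $\lambda=\log^{4k}(1/\varepsilon)$,
\[
|\E\,v^\top Rw|\le C\varepsilon\lambda\,(\|v\|_2+\varepsilon)(\|w\|_2+\varepsilon).
\]
\end{lemma}

\begin{proof}
Define a norm on vectors by
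\[
|y|_\circ=\inf_{y=y'+y''}\big\{|y'|+|y'|_1/\sqrt s+|y''|/\varepsilon\big\}.
\]
It is monotone in the absolute values of the entries. For a vector function $V$, let $N(V)$ be the vector of $L^2$ norms of its entries. We first show that
\begin{equation}\label{shell}
|H_R(V,W)|\le C\varepsilon\,|N(V)|_\circ\,|N(W)|_\circ .
\end{equation}
A splitting $N(V)=y'+y''$ induces a splitting $V=V'+V''$ by rescaling each entry. As in \cite{CRT}, sort the entries of $V'$ by decreasing norm and group them into blocks of size $s$. The $L^2$ norms of the blocks sum to at most $|y'|+|y'|_1/\sqrt s$. Do the same for $W$. For each pair of blocks use $\|H_{R_{SS}}\|\le C\varepsilon$, and for the terms containing $V''$ or $W''$ use $\|H_R\|\le C$. Both bounds come from Lemma \ref{lem:H}, and \eqref{shell} follows.

Next we show that, for $f$ of degree at most $K$ with $K\ge1$,
\begin{equation}\label{markov}
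\E_x|N(f^x)|_\circ^2\le CK^{4k}\,\E|f|_\circ^2 .
\end{equation}
Let $x,z$ be independent copies of $U$, extend $f$ multilinearly, and put $g(t)=f(x+t(z-x))$. For $t\in[0,1]$, $g(t)$ is the conditional mean of $f(y)$ given $(x,z)$, where each $y_i$ independently equals $z_i$ with probability $t$ and $x_i$ otherwise. Since $y$ has the law of $U$, we get $\E|g(t)|_\circ^2\le\E|f|_\circ^2$. Markov's derivative inequality holds, by duality, for polynomials with values in a normed space. So for $a\le k$ the coefficient $g_a$ of $t^a$ satisfies $\E|g_a|_\circ^2\le CK^{4k}\E|f|_\circ^2$. Explicitly,
\[
g_a=\sum_{|A|=a}\partial_Af(x)\prod_{i\in A}\{\phi_i(z)-\phi_i(x)\}.
\]
For fixed $x$, its $j$th entry is a polynomial in $z$ whose coefficients of degree $a$ are the $\partial_Af_j(x)$. By (F1), $N(f^x)_j\le C\sum_{a\le k}\E_z|g_{a,j}|$. Monotonicity and convexity of $|\cdot|_\circ$ now give \eqref{markov}.

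Choose $K\asymp\log(1/\varepsilon)$ so that $\|v^{>K}\|_2$ and $\|w^{>K}\|_2$ are at most $\varepsilon^2$. Sparsity gives $|v(u)|_\circ\le3|v(u)|$, and therefore $(\E|v^{\le K}|_\circ^2)^{1/2}\le3\|v\|_2+\varepsilon$. The same holds for $w$. Now \eqref{identity}, \eqref{shell} and \eqref{markov} give the stated bound for $v^{\le K},w^{\le K}$. Removing the truncation costs at most $C\varepsilon^2(\|v\|_2+\|w\|_2)$, which is within that bound.
\end{proof}

\begin{proof}[Proof of the upper bound in (ii)]
Lemma \ref{lem:vary} applies to $\hat\Sigma-\Sigma$. By Lemma \ref{lem:moments}, H\"older's inequality and (F1), it also applies to $\big(\begin{smallmatrix}0&\Delta_\ell^\top\\ \Delta_\ell&0\end{smallmatrix}\big)$. Use the pair $b,\beta$ for the first matrix and the pair $(0,b),(1,0)$ for the second. Then \eqref{basic} gives $\|b\|_2^2\le C\varepsilon\lambda(\|b\|_2+\varepsilon)$. For $h=\hat\beta^\top\Delta_\ell$, the pair $(0,\hat\beta),(h,0)$ gives $\|h\|_2^2\le C\varepsilon\lambda(\|h\|_2+\varepsilon)$. Both norms are thus at most $C\varepsilon\lambda$, and the expected excess risk is at most $Cr\lambda^2$.
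\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:dep}}

The candidate matrices in \eqref{atoms} need not be positive definite. The next lemma requires accuracy only along a fixed sequence of vectors.

\begin{lemma}\label{lem:inv}
Let $M^{-1}I\preceq\Sigma\preceq MI$ and $\beta=\Sigma^{-1}\delta$. Put $a=M-1/(2M)$ and $W=(MI-\Sigma)/a$, so that $\|W\|\le(M-M^{-1})/a<1$. For every symmetric $\tilde\Sigma=\Sigma+R$ and every $\tilde\delta$,
\[
|\tilde\Sigma^\dagger\tilde\delta-\beta|\le C|\tilde\delta-\delta|+C\sum_{j\ge0}|RW^j\beta| .
\]
\end{lemma}

\begin{proof}
Let $Q$ project onto the eigenspaces of $\tilde\Sigma$ with eigenvalues below $1/(2M)$. Then
\[
\tilde\Sigma^\dagger\tilde\delta-\beta=\tilde\Sigma^\dagger(\tilde\delta-\delta-R\beta)-Q\beta,\qquad\|\tilde\Sigma^\dagger\|\le2M .
\]
For every $y$ we have $a|Qy|\le|Q(MI-\tilde\Sigma)y|\le a|QWy|+|Ry|$. Iterating from $y=\beta$ gives $|Q\beta|\le a^{-1}\sum_j|RW^j\beta|$.
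\end{proof}

We may assume that the rate in the theorem is below one. Restrict all parameters to the set $S$ in (A3). This leaves $D$ unchanged, because $\Sigma_{SS}\beta_S=\delta_S$. Write
\[
(\Sigma,\mu_1,\mu_2,\eta)(u)=\sum_{i=0}^du_i\,(\Sigma_i,\mu_{1i},\mu_{2i},\eta_i).
\]
The largest modulus of a scalar affine function on the cube is the sum of the moduli of its coefficients. So (A2) gives
\[
\sum_i|x^\top\Sigma_iy|\le M|x||y|,\qquad\sum_i|x^\top\mu_{\ell i}|\le M|x|,\qquad\sum_i|\eta_i|\le M .
\]
Average over independent $x\sim N(0,I_s)$ and $y\sim N(0,X)$, where $\tr X=1$. We find $\sum_i(\tr\Sigma_i^2X)^{1/2}\le C\sqrt s$ and $\sum_i|\mu_{\ell i}|\le C\sqrt s$. The choice $X=I/s$ gives $\sum_i\|\Sigma_i\|_F\le Cs$.

Apply Lemma \ref{lem:weights} to the $\Sigma_i^2$. Average the resulting weights with the probability vectors proportional to $\|\Sigma_i\|_F$, to $|\mu_{1i}|+|\mu_{2i}|$ and to $|\eta_i|$, omitting the last if $\eta=0$. This gives a probability vector $\omega$ with
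\[
\sum_i\Sigma_i^2/\omega_i\preceq CsI,\qquad\|\Sigma_i\|_F\le Cs\,\omega_i,\qquad|\mu_{\ell i}|\le C\sqrt s\,\omega_i,\qquad|\eta_i|\le C\omega_i .
\]

Draw $i$ from $\omega$ and form $(\Sigma_i,\mu_{1i},\mu_{2i},\eta_i)/\omega_i$. Round each entry at random to an adjacent integer, without bias and independently apart from symmetry. The result is an atom if $C_0$ is large enough. Repeat this $m$ times independently and form \eqref{atoms}, which is then unbiased in every cell. The rounding error of one matrix, applied to a fixed $y$, has second moment at most $s|y|^2/4$. Hence, for every fixed $u$ and $y$,
\[
\E|\{\tilde\Sigma(u)-\Sigma(u)\}y|^2\le\frac{Cs}m|y|^2,\qquad
\E|\tilde\mu_\ell(u)-\mu_\ell(u)|^2+\E|\tilde\eta(u)-\eta(u)|^2\le\frac{Cs}m .
\]
Lemma \ref{lem:inv} and Minkowski's inequality give $\E|\tilde\beta(u)-\beta(u)|^2\le Cs/m$.

Let $\tau(u)^2$ be the sum of the squared errors of $\tilde\beta,\tilde\mu_1,\tilde\mu_2,\tilde\eta$ in cell $u$. The conditional mean of $\{\psi(\tilde D)-\psi(D)\}^2$ in that cell is at most $C\tau(u)^2$. This follows from \eqref{bayes} if $\tau(u)\le1$, and it is trivial otherwise. Integrating over any law of $U$, we see that some candidate has $\|\psi(\tilde D)-\psi(D)\|_2^2\le Cs/m$.

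There are at most $e^{C_0^2s^2}(\sum_{j\in\mathbb Z}e^{-j^2})^{(s+1)^2}\le e^{Cs^2}$ atoms. By (F3) and Lemma \ref{lem:risk}, the expected excess risk is at most
\[
C\Big\{\frac sm+\frac{m(s^2+\log d)+s\log(ep/s)}n\Big\}.
\]
The choice of $m$ gives the stated bound. \qed

\subsection{Proof of the lower bounds}\label{sec:lower}

In every model below, $L$ is uniform and independent of $U$, and $\mu_1=-\mu_2=\delta/2$. Also $1\le|\delta|\le2$ and $\|\Sigma-I\|\le1/2$. Thus (A2) holds and $D=\beta^\top z$. Two such models with the same law of $U$ have Kullback--Leibler divergence at most
\begin{equation}\label{kl}
C\,\E\{|\delta-\delta'|^2+\|\Sigma-\Sigma'\|_F^2\}
\end{equation}
per observation.

\begin{lemma}\label{lem:angle}
Suppose that $\Sigma(u)-I$ and $\Sigma'(u)-I$ have rank at most two, and let $\alpha$ be the angle between $\beta(u)$ and $\beta'(u)$. For any classifier, the conditional excess risks in cell $u$ under the two models sum to at least $c\alpha^2$.
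\end{lemma}

\begin{proof}
Let $V$ be spanned by $\delta,\delta'$ and the ranges of $\Sigma-I$ and $\Sigma'-I$. It has dimension at most six and contains $\beta,\beta'$. In all four conditional laws, the component of $Z$ orthogonal to $V$ is an independent standard normal vector, so we may condition on it. On the unit ball of $V$, the class densities differ by at least $c|\beta^\top z|$ in the first model and by at least $c|\beta'^\top z|$ in the second. On a part of this ball of volume at least $c\alpha$, the two linear forms have opposite signs and moduli at least $c\alpha$. At each such point the classifier disagrees with one of the two Bayes rules.
\end{proof}

We use the following form of the testing bounds in \cite[Chapter 2]{Tsy}. Consider a family $\mathcal F$ of at least two models. Suppose that for every pair the divergence is at most $C\varepsilon^2$, and the two excess risks of any classifier sum to at least $c\varepsilon^2$. If $n\varepsilon^2/\log|\mathcal F|$ is below a small constant, then $\mathcal R_n\ge c\varepsilon^2$.

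We also use greedy packing. Over an alphabet of size $a\ge2$ there are $\max(2,a^{cN})$ words of length $N$ that differ pairwise in at least $N/8$ places. For sign vectors, the same holds inside any symmetric set containing at least half of them.

In the first three constructions, $U$ is uniform, $\Sigma=I$ and $\delta=(1,\kappa f)$ for a small constant $\kappa$. Each $f$ has degree at most $k$, uses at most $s-1$ coordinates, and satisfies $\max_u|f(u)|\le1$. So (A1)--(A4) hold. The angle between two directions is at least $c\kappa|f-f'|$. To obtain $\mathcal R_n\ge c\varepsilon^2$, it is therefore enough to find a family with
\begin{equation}\label{family}
\|f\|_2^2=\varepsilon^2,\qquad\|f-f'\|_2^2\ge c\varepsilon^2,\qquad\log|\mathcal F|\ge cn\varepsilon^2 .
\end{equation}

\smallskip\noindent
\textbf{The term $s\log(ep/s)/n$}. Let $\varepsilon^2$ be the minimum of this term and one. Take $s-1$ disjoint blocks of $\lfloor(p-1)/(s-1)\rfloor$ coordinates. Let $f$ be constant in $u$, with one entry $\pm\varepsilon/\sqrt{s-1}$ in each block. The alphabet has size at least $\max(2,p/s)$, so packing gives \eqref{family}.

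\smallskip\noindent
\textbf{The term $sn^{-1/(k+1)}$}. Let $m=\lfloor n^{1/(k+1)}\rfloor$, $q=\min(s-1,m)$ and $N=\binom mk$. For signs $\sigma_{jA}$, put
\[
f_j(u)=(40Nm)^{-1/2}\sum_{A\subset\{1,\dots,m\},\ |A|=k}\sigma_{jA}u^A,\qquad j\le q .
\]
For random signs, fixed $u$ and a unit vector $y$, Hoeffding's inequality gives $P(|y^\top f(u)|>1/2)\le2e^{-5m}$. Take a union bound over the $2^m$ values of $(u_1,\dots,u_m)$ and a $1/2$-net of at most $5^q$ unit vectors. It shows that at least half of the sign arrays give $\max_u|f(u)|\le1$. Packing among them yields \eqref{family} with $\varepsilon^2=q/(40m)$, because $Nq\ge cnq/m$. This $\varepsilon^2$ has order $\min(1,sn^{-1/(k+1)})$.

\smallskip\noindent
\textbf{The term $\sqrt{s\log d/n}$}. By the previous bound we may assume $s\le\sqrt n$. Put
\[
a=\min(1,\log d/n),\qquad q=\min(s-1,\lfloor1/a\rfloor),\qquad t=\lfloor(qa)^{-1/2}\rfloor .
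\]
Then $qt\le n^{3/4}\le d^{3/4}$. Form $qt$ disjoint blocks of $\lfloor d/(qt)\rfloor$ binary variables, and choose one variable and one sign from each. For $j\le q$, let $f_j$ be $(t\sqrt q)^{-1}$ times the sum of the signed variables from its own $t$ blocks. Then $|f|\le1$ and $\varepsilon^2=1/t\asymp\min(1,\sqrt{s\log d/n})$. The alphabet has size at least $d^{1/4}$. Packing gives $\log|\mathcal F|\ge cqt\log d\ge cn/t$, and so \eqref{family} holds. This completes the proof of Theorem \ref{thm:ind}.

\smallskip\noindent
\textbf{The term $\sqrt{s^3/n}$}. Let $q$ be the largest power of two not exceeding $\min(s/2,n^{1/3})$, and let $t$ be the largest power of two not exceeding $\sqrt{n/q}$. Put $N=qt$. Then $t\ge q$ and $q+N\le d$. Write the first $q+N$ binary variables as $(v,h)\in\{-1,1\}^q\times\{-1,1\}^N$.

Hadamard matrices provide orthogonal sign vectors $v_b\in\R^q$ and orthogonal sign vectors $h_{bj}\in\R^N$, for $b\le q$ and $j\le t$. With probability $1/2$, let $U$ be uniform. Otherwise let $(v,h)=(v_b,h_{bj})$ for a uniform pair $(b,j)$, with the remaining variables uniform. This law has the two properties stated in Theorem \ref{thm:dep}.

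Put $y_b=v_b/\sqrt q$ and $a_{bj}(h)=h_{bj}^\top h/N$, so that $\sum_{b,j}a_{bj}(h)^2=1$ in every cell. The unknown parameters are vectors $x_{bj}\in\{\pm q^{-1/2}\}^q$. On the first $2q$ continuous variables, set
\[
\delta=\begin{pmatrix}v/\sqrt q\\0\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}I&\Lambda^\top\\ \Lambda&I\end{pmatrix},\qquad
\Lambda(h)=\varepsilon\sum_{b,j}a_{bj}(h)\,x_{bj}y_b^\top ,
\]
where $\varepsilon^2=\kappa q/t$ and $\kappa$ is a small constant. The other continuous variables are independent standard normal. Conditions (A1) and (A3) hold with $k=1$.

Let $X_b=(x_{b1},\dots,x_{bt})$. Since the $y_b$ are orthonormal, $\|\Lambda(h)\|_F^2\le\varepsilon^2\max_b\|X_b\|^2$. For random signs, Hoeffding's inequality on $1/4$-nets gives $\|X_b\|^2\le Ct/q$ with probability at least $1-e^{-2t}$. So at least half of the sign arrays satisfy this for every $b$. For these arrays $\|\Lambda(h)\|\le1/2$ in every cell, provided that $\kappa$ is small. Packing among them gives a family with
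\[
\log|\mathcal F|\ge cq^2t,\qquad N^{-1}\sum_{b,j}|x_{bj}-x'_{bj}|^2\ge1/2 .
\]

Under each of the two components of the law of $U$, the $a_{bj}$ are orthogonal with second moment $1/N$. Hence \eqref{kl} is at most $C\varepsilon^2$. When $(v,h)=(v_b,h_{bj})$, we have $\Lambda=\varepsilon x_{bj}y_b^\top$ and
\[
\beta=(1-\varepsilon^2)^{-1}(y_b,\,-\varepsilon x_{bj}).
\]
The angle between two such directions is at least $c\varepsilon|x_{bj}-x'_{bj}|$. By Lemma \ref{lem:angle}, the excess risks under any two models sum to at least $c\varepsilon^2$. Finally $n\varepsilon^2\le4\kappa q^2t$, so the testing bound applies. It gives
\[
\mathcal R_n\ge cq/t\ge c\min(1,\sqrt{s^3/n}).
\]
With the preceding constructions, this completes the proof of Theorem \ref{thm:dep}. \qed

\smallskip\noindent
\textbf{Second-order terms without (A4)}. Let $N\in(d/2,d]$ be a power of two. Let the first $N$ binary variables $h$ be uniform on orthogonal sign vectors $h_1,\dots,h_N$. Take $\Sigma=I$ and $\delta=(1,\sum_a\sigma_a(h_a^\top h/N)^2,0,\dots,0)$ with independent random signs $\sigma_a$. The second entry is bounded by one in every cell, and it equals $\sigma_a$ at $h_a$. Since $n\le2N$, a new value of $h$ is absent from the sample with probability at least $c$. Its sign is then independent of the sample, and Lemma \ref{lem:angle} gives $\mathcal R_n\ge c$.

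\end{document}
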